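# Channel Selection for D2D Communication via Bandit Learning: Convergence to a Single Correlated Equilibrium at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maghsudi and Stańczak modeled distributed channel selection in device-to-device (D2D) networks as a multi-player bandit game with noisy rewards. They proved that the empirical joint frequencies of play can approach the set of correlated equilibria almost surely. Later algorithms do so at the rate $T^{-1/2}$, up to logarithmic factors. We give a strategy under which, in every game, the frequencies converge to a single correlated equilibrium at the rate $\sqrt{\ln\ln T/T}$. We also determine the best almost-sure rate of approach to the equilibrium set for almost every game. Three cases occur. In the first, the frequencies form an exact equilibrium after finitely many trials. In the second, the rate is arbitrarily close to $1/T$, but $1/T$ is unattainable. In the third, the equilibrium is unique, exactly two players randomize, and we find the optimal constant in front of $\sqrt{\ln\ln T/T}$. The lower bounds, proved for Gaussian noise, hold even for a central controller. Almost every D2D network belongs to one of the two fast cases.

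## I. Introduction

### A. Related Works

D2D users that share vacant cellular channels must learn both the channel qualities and the behavior of each other. Reference [1] addresses this problem by combining reward estimation with calibrated forecasting [2], while a base station broadcasts the selected channels. Its convergence theorem [1, Theorem 4] states that the $\ell_1$ distance between the empirical joint frequencies and the set of correlated equilibria vanishes almost surely. It gives no rate for this distance, and does not assert that the frequencies converge.

Convergence to the set is also possible without the broadcast [3]. For $M$ actions and bounded rewards, swap regret of order $M\sqrt T$, up to logarithms, is achievable under bandit feedback [4]–[6]. By Hoffman's error bound [7], the distance then decays as $T^{-1/2}$, up to logarithms. References [8] and [9] improve the dependence on $M$ at coarse accuracy. These results, however, provide neither a limit point nor a better exponent of $T$.

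Faster rates are known in other settings. Logarithmic swap regret is obtained in [10] and [11], but players observe the exact expected rewards of all their actions. With bandit feedback, fast rates are known near strict Nash equilibria [12] and for the pure maximin benchmark [13]. For a single player, sample-path regret can grow arbitrarily slowly [14]. Regret testing converges to a Nash equilibrium in generic games [15], without a sharp rate.

Our structural arguments use the dual vectors of [16] and Myerson's dual reduction [17]. Viossat showed that uniqueness of the correlated equilibrium is an open property [18], and studied the dual reduction of generic two-player games [19]. The two-player case of our classification is close to that work. A count similar to ours is used in [20] to show that regular Nash equilibria with three or more randomizing players are not extreme correlated equilibria.

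### B. Our Contribution

We strengthen [1, Theorem 4], and go beyond the later results known to us, in the following respects.

- In every game, including degenerate ones, the frequencies converge to one equilibrium at the rate $\sqrt{\ln\ln T/T}$. All exploration trials are counted, and the rewards need only have finite variance.
- In almost every game with more than one correlated equilibrium, the rate improves from $T^{-1/2}$ to nearly $1/T$. The same holds for almost every D2D network. No pure Nash equilibrium is required.
- For almost every game, the rate of approach to the equilibrium set is optimal. In the slow case, so is the leading constant.
- Vanishing per-round regret, the other objective of [1], is achieved in exactly those games in which it is achievable.

The strategy borrows three devices: testing a countable family of closed hypotheses [21], signaling through actions [22], and tracking target frequencies [23].

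### C. Paper Structure

Section II gives the model, and Section III studies the equilibrium set. Section IV presents the strategy and the main theorems. Section V contains examples, and Section VI concludes. Proofs are collected in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

There are $K\ge2$ players and $M\ge2$ channels. At trial $t$, the players select a profile $\mathbf m_t\in\mathcal A=\{1,\dots,M\}^K$. A *game* is a vector of mean rewards $f=(f_k(\mathbf m))\in\mathbb R^{K|\mathcal A|}$. "Almost every" refers to Lebesgue measure. For $S\subseteq\mathcal A$, let $\|f\|_S=\max_{k,\mathbf m\in S}|f_k(\mathbf m)|$.

**Assumption 1.** For each $k$ and $\mathbf m$ there is an i.i.d. sequence with mean $f_k(\mathbf m)$ and finite variance $\sigma_k^2(\mathbf m)$. Its $n$-th term is paid to player $k$ at the $n$-th play of $\mathbf m$. The sequences are independent.

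Each player knows $K$, $M$, its own index and the trial number, and observes its own rewards. Means and variances are unknown.

**Assumption 2.** At least one of the following holds.

a) The profile is broadcast after each trial.

b) For all $k\ne l$, there are two profiles that differ only in coordinate $l$ and have different values of $f_k$.

Case a) is the setting of [1] and places no restriction on the game. Case b) holds for almost every game.

### B. Transmission Model

**Definition 1.** An *interference family* is a family of games, indexed by direct gains $\gamma\in(0,\infty)^{KM}$, of the form
$$f_k(\mathbf m)=u_{k,m_k}\big(\{l\ne k:m_l=m_k\};\gamma_{k,m_k}\big).$$
Each $u_{k,m}(I;\gamma_{k,m})$ strictly decreases when a user is added to $I$, and is real-analytic and strictly increasing in $\gamma_{k,m}$.

Non-orthogonal access with Rayleigh fading, as in [1], gives
$$u_{k,m}(I;\gamma_{k,m})=\theta_m\,\mathrm E\log\Big(1+\frac{\gamma_{k,m}X_k}{N_0+\sum_{l\in I}\beta_{l,k,m}X_l}\Big).$$
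Here the $X_l$ are independent unit exponential variables. The availabilities $\theta_m$ and the cross gains $\beta_{l,k,m}$ are fixed and positive. This is an interference family. So is orthogonal access, provided that the mean useful transmission time is a positive, strictly decreasing function of $I$. All such games satisfy Assumption 2b).

### C. Problem Formulation

For a distribution $\pi$ on $\mathcal A$ and actions $a\ne b$, put
$$\Gamma_{k,a,b}(\pi;f)=\sum_{\mathbf m:\,m_k=a}\pi(\mathbf m)\,[f_k(b,\mathbf m_{-k})-f_k(\mathbf m)].$$
The set $\mathfrak C(f)$ of correlated equilibria is defined by the constraints $\Gamma_{k,a,b}\le0$, and is nonempty [16]. From now on, "equilibrium" means correlated equilibrium. An equilibrium is *strict* if $\Gamma_{k,a,b}<0$ whenever player $k$ plays $a$ with positive probability. An action or profile is *used* if it has positive probability in some equilibrium.

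Let $N_T(\mathbf m)$ count the plays of $\mathbf m$ up to trial $T$, and let $\hat\pi_T=N_T/T$. The two performance measures of [1] are
$$\delta_T=\min_{\pi\in\mathfrak C(f)}\|\hat\pi_T-\pi\|_1,\qquad \mathrm{Reg}_k(T)=\sum_{t\le T}\Big[\max_bf_k(b,\mathbf m_{t,-k})-f_k(\mathbf m_t)\Big].$$
For positive mean rewards, strong consistency in the sense of [1] is equivalent to $\mathrm{Reg}_k(T)=o(T)$.

We write $\phi(T)=\sqrt{2\ln\ln T/T}$. Constants in $O(\cdot)$ may depend on the game, the reward laws and the sample path.

## III. Structure of the Equilibrium Set

A profile outside the support of the limit can be sampled only rarely, so its rewards are poorly estimated. We therefore need an equilibrium whose binding constraints do not involve such profiles.

Given $S\subseteq\mathcal A$, call the constraint $(k,a,b)$ *outer* if some $\mathbf m\in S$ with $m_k=a$ has $(b,\mathbf m_{-k})\notin S$. Otherwise call it *inner*.

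**Theorem 1.** Every game has an equilibrium $\pi$ at which all constraints that are outer for the support of $\pi$ hold strictly.

*Proof:* See Appendix B.

A *square* is a product set $S\subseteq\mathcal A$ in which two factors have a common size of at least two and the others are singletons. For each of the two players concerned, consider the weight vector on its factor that sums to one and makes the other player indifferent within the square. If both linear systems are nonsingular, let $\Psi_S(f)$ be the product of their solutions, extended by zero outside $S$. This is a rational function of the entries of $f$ on $S$.

**Definition 2.** A game $f$ is of

- *Type I* if some distribution satisfies all constraints strictly;
- *Type II* if it has a strict equilibrium and an unused action;
- *Type III* if there is a square $S$ such that, for all $g$ near $f$, the only equilibrium of $g$ is $\Psi_S(g)$, with support $S$.

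The types are disjoint. Games of Type I are called elementary in [17].

**Theorem 2.** Almost every game is of Type I, II or III. Moreover, the games of Type I occupy at least the fraction $1-KM^2\exp(-M^{K-1}/(288K^2))$ of $[0,1]^{K|\mathcal A|}$.

*Proof:* See Appendix C.

An interference family is a null set of games, so it needs a separate argument.

**Theorem 3.** In every interference family, the game is of Type I or II for almost every $\gamma$.

*Proof:* See Appendix D.

For a game of Type III with equilibrium $\pi^*=\Psi_S(f)$, define $\kappa(f)\ge0$ by
$$\kappa(f)^2=\max_{s\in\{-1,1\}^S}\ \sum_{k=1}^K\sum_{\mathbf m\in S}\frac{\sigma_k^2(\mathbf m)}{\pi^*(\mathbf m)}\Big(\frac{\partial\langle s,\Psi_S(f)\rangle}{\partial f_k(\mathbf m)}\Big)^2.\tag{1}$$
If the variances are positive, then $\kappa(f)>0$. Indeed, adding a constant to the rewards of one of the mixed actions moves the opponent's weights at first order.

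## IV. Bandit Game

### A. Selection Strategy

The strategy is built from rules, schedules and exchanges.

**Definition 3.** A *rule* consists of a closed set $F$ of games (its domain), a set $S\subseteq\mathcal A$, and a measurable map $\Phi$ from games to distributions on $S$, such that:

- $\Phi(g)$ depends only on the entries of $g$ on $S$;
- the probabilities $\Phi(g)(\mathbf m)$, $\mathbf m\in S$, are bounded away from zero uniformly in $g$;
- for $f\in F$, we have $\Phi(f)\in\mathfrak C(f)$ and $\|\Phi(g)-\Phi(f)\|_1=O(\|g-f\|_S)$ as $g\to f$.

The *fixed rule* of a distribution $\pi$ has $\Phi\equiv\pi$ and $F=\{f:\pi\in\mathfrak C(f)\}$. All other rules are *adaptive*.

**Lemma 1.** There is a sequence of rules whose domains cover all games, such that the first rule whose domain contains $f$

a) is the fixed rule of a pure Nash equilibrium, if $f$ has one;

b) is fixed, if $f$ has a strict equilibrium;

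c) is fixed or agrees with $\Psi_S$ near $f$, if $f$ is of Type III.

*Proof:* See Appendix E.

The *schedule* of a distribution $q$ is a sequence of profiles. Its $n$-th term maximizes $nq(\mathbf m)$ minus the number of earlier occurrences of $\mathbf m$. This maximum is positive, so no count exceeds $nq(\mathbf m)+1$. Hence the counts of the first $n$ terms are within $2|\mathcal A|$ of $nq$ in $\ell_1$ norm. Ties, here and below, are broken lexicographically.

In an *exchange of order $i$*, each player sends a table of estimates of its own mean rewards. It clips the entries to $[-2^i,2^i]$ and rounds them to multiples of $2^{-i}$, which gives $O(i)$ bits. To convey one bit of player $l$, the players go through all pairs $(\mathbf m,\mathbf m')$ that differ only in coordinate $l$. For each pair they play three runs of $i^3$ trials: first $\mathbf m$, then $\mathbf m'$, and then $\mathbf m$ or $\mathbf m'$ according to the bit. Only player $l$ needs to know the bit.

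With the broadcast, the bit is read directly. Without it, a receiver averages its rewards over each run and picks the pair whose first two averages differ most. It decodes according to which of them is closer to the third average. An exchange takes $O(i^4)$ trials. If it is decoded correctly, all players hold the same rounded game.

Fix any nondecreasing function $\omega(T)\to\infty$. Period $r$ consists of the trials in $(t_{r-1},t_r]$, where $t_r=r^{12}$. *Review $j$*, described below, has a deterministic length $O(j^5)$ and occupies the last trials of period $r_j$. Choose $r_1<r_2<\cdots$ so that $\omega(t_{r_j-1})\ge j^6$. Take $r_1$ so large that each period $r\ge r_1$ has room for an exchange of order $r$ and a review of index at most $r$.

**Algorithm 1: Selection strategy $\xi$.** Each player starts with the fixed rule of the profile $(1,\dots,1)$.

*In review $j$:*

1. Play every profile once.
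2. Send the averages of the rewards collected in Step 1 of reviews $1,\dots,j$ by an exchange of order $j$. Call the resulting game $\tilde f_j$.
3. Adopt the first rule of Lemma 1 whose domain is within $j^{-1/3}$ of $\tilde f_j$ in $\|\cdot\|_{\mathcal A}$.
4. For $j^5$ trials, follow the schedule of a distribution $\rho_j$ that minimizes $\max_{k,a,b}\Gamma_{k,a,b}(\cdot\,;\tilde f_j)$.

*In period $r$, outside reviews:*

5. Under the fixed rule of $\pi$, play at trial $t$ the $t$-th term of the schedule of $\pi$.
6. Under an adaptive rule, first send the averages of all past rewards, profile by profile, by an exchange of order $r$. Call the resulting game $\hat f_r$, and put
$$\pi_r=\Phi(\hat f_r),\qquad q_r=\frac{t_r\pi_r-t_{r-1}\pi_{r-1}}{t_r-t_{r-1}}.\tag{2}$$
If $\pi_{r-1}$ is undefined, or $q_r\ge\pi_r/2$ fails in some coordinate, use $q_r=\pi_r$ instead. Then follow the schedule of $q_r$.

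Each player runs these steps on its own decoded data and plays its own coordinate. It records each reward under the profile that it believes was played.

### B. Strong Consistency and Convergence

**Lemma 2.** Almost surely, from some trial on, all exchanges are decoded correctly and all players hold the first rule whose domain contains $f$.

*Proof:* See Appendix F.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let all players follow $\xi$. There is an equilibrium $\pi^*$, depending only on $f$, such that the following statements hold almost surely.

a) In every game, $\|\hat\pi_T-\pi^*\|_1=O(\phi(T))$.

b) If $f$ has a strict equilibrium or a pure Nash equilibrium, then $\|\hat\pi_T-\pi^*\|_1=O(\omega(T)/T)$. This covers Types I and II.

c) If $f$ is of Type I, then $\delta_T=0$ for all large $T$.

d) If $f$ is of Type III, then $\limsup_T\delta_T/\phi(T)\le\kappa(f)$.

e) If $f$ has a pure Nash equilibrium, then $\mathrm{Reg}_k(T)=O(\min\{\omega(T),\sqrt T\})$ for every $k$.

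*Proof:* See Appendix G.

By Theorem 3, part b) applies to almost every D2D network, with no broadcast.

### C. Optimality of the Convergence Rate

**Theorem 5.** Consider any randomized central controller that selects the profiles and observes all rewards. In parts a) and b), let the rewards be Gaussian with fixed positive variances, which the controller may know.

a) For almost every game of Type III, $\limsup_T\delta_T/\phi(T)\ge\kappa(f)$ almost surely.

b) Suppose that $\delta_T\to0$ almost surely in every game. Then $T\delta_T\to\infty$ almost surely in every game of Type II.

c) If $f$ has no pure Nash equilibrium, then $\sum_k\mathrm{Reg}_k(T)\ge cT$ for all $T$ and some $c=c(f)>0$.

*Proof:* See Appendix H.

The null set in part a) cannot be removed, since the fixed rule of any given equilibrium can be placed first in the sequence. The table summarizes Theorems 4 and 5.

| Type | Achieved by $\xi$ | Lower bound |
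|---|---|---|
| I | $\delta_T=0$ eventually | none needed |
| II | $T\delta_T=O(\omega(T))$ | $T\delta_T\to\infty$ |
| III | $\limsup\delta_T/\phi(T)\le\kappa$ | $\limsup\delta_T/\phi(T)\ge\kappa$ |

**Remark 1.** Theorem 3 of [1] asserts strong consistency without requiring a pure Nash equilibrium. By Theorem 5c), this cannot hold in general. The proof of [1, Lemma 2] infers from calibration that individual forecasts approach the realized profiles, whereas calibration controls only averages. Theorem 4e) gives the conclusion under the necessary hypothesis.

## V. Examples

*Matching pennies.* Let the mean rewards be 1 and 2, with noise variance $\sigma^2$. The game is of Type III, and $\pi^*$ is uniform. Each player's mixing probability has derivative $\pm1/4$ with respect to each of the opponent's four means. Formula (1) gives $\kappa=2\sigma$.

*Cyclic interference.* Let three users share two identical channels. User $k$ suffers strong interference from user $k-1$ (modulo 3) and weak interference from the remaining user. In every profile, some user shares a channel with its predecessor and gains by switching. Thus no strategy is strongly consistent for all users.

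Now take the uniform distribution on the six non-unanimous profiles. A user meets its predecessor with probability $1/3$ if it obeys, and $2/3$ if it switches. If the weak interference is small enough, the game is therefore of Type I. Under $\xi$, the frequencies form an exact equilibrium from some trial on.

## VI. Conclusion and Remarks

We obtained convergence to a single correlated equilibrium in every bandit game, and the optimal almost-sure rate in almost every game. Outside a null set, noise forces a square-root rate only when the equilibrium is unique and mixed.

As in [1, Theorem 4], the guarantees are asymptotic and assume that all players follow the strategy. We do not bound the time at which the asymptotic regime begins, and we do not claim computational efficiency. The strategy needs no separate communication link, but players do disclose their estimates through their channel choices. The optimal rates inside the exceptional set of Theorem 2 remain open.

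## VII. Appendix

### A. Preliminaries

*Duality.* Let $Q_k$ be a Markov generator on the actions of player $k$, that is, a matrix with nonnegative off-diagonal entries and zero row sums. Letting $Q_k$ act on coordinate $k$, put
$$D(\mathbf m)=\sum_k(Q_kf_k)(\mathbf m)=\sum_k\sum_{b\ne m_k}Q_k(m_k,b)\,[f_k(b,\mathbf m_{-k})-f_k(\mathbf m)].$$
Since $\langle\pi,D\rangle=\sum_k\sum_{a\ne b}Q_k(a,b)\Gamma_{k,a,b}(\pi;f)$, we have:

**(D1)** If $D\ge0$, then every equilibrium vanishes where $D>0$, and satisfies $\Gamma_{k,a,b}=0$ whenever $Q_k(a,b)>0$.

Tucker's theorem [24] states that for every real matrix $C$ there are $x,y\ge0$ with $Cx\le0$, $C^\top y\ge0$, $x+C^\top y>0$ and $y-Cx>0$. Apply it to the matrix of the constraints $\Gamma$. Since an equilibrium exists, (D1) shows that $x\ne0$. Normalizing gives:

**(D2)** Every game has a *complementary pair* $(\pi,Q)$. This means that $\pi$ is an equilibrium, $D\ge0$, $\pi(\mathbf m)>0$ exactly where $D(\mathbf m)=0$, and $\Gamma_{k,a,b}(\pi;f)<0$ exactly where $Q_k(a,b)=0$. In particular, the support of $\pi$ is the set of used profiles.

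Choose one recurrent class of each $Q_k$, with stationary distribution $x_k$. Then $\langle\bigotimes_kx_k,D\rangle=0$, so $D$ vanishes on the product of these classes. Averaging this identity over $x_{-k}$ gives $Q_kf_k(\cdot,x_{-k})=0$ on the class of player $k$. By irreducibility:

**(D3)** For a complementary pair, $D=0$ on every product of recurrent classes, and $f_k(\cdot,x_{-k})$ is constant on each recurrent class of player $k$.

*Genericity.* The *pattern* of a game consists of its used profiles and of the constraints that bind at every equilibrium. By the Tarski–Seidenberg theorem [25], it is determined by the signs of finitely many polynomials in $f$. A real-analytic function on a connected open set vanishes either identically or on a null set. Hence the pattern is locally constant at almost every game. Within an interference family, it is locally constant at almost every $\gamma$.

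We also use the following consequence of semialgebraic dimension theory [25]. A semialgebraic family of linear subspaces of codimension $n$, indexed by a set of dimension less than $n$, has a null union.

*Error bound* [7]. For a fixed feasible system of linear inequalities, the distance of a point from the solution set is at most a constant times its largest violation.

*Iterated logarithm* [26]. Let $W(n)$ be the partial sums of centered i.i.d. variables with variance $\sigma^2<\infty$. On a suitable probability space there is a standard Brownian motion $B$ such that, almost surely,
$$W(n)=\sigma B(n)+o(n\phi(n)),\qquad \limsup_t\frac{|B(t)|}{t\phi(t)}=1,\tag{3}$$
and $B(t')-B(t)=o(t\phi(t))$ whenever $t'/t\to1$.

### B. Proof of Theorem 1

Call $S$ *admissible* if there is a game $g$ with the following properties: $g=f$ on $S$, every entry of $g$ outside $S$ exceeds that of $f$, and every equilibrium of $g$ is supported in $S$. The set $\mathcal A$ is admissible. Take a minimal admissible $S$, a corresponding game $g$, and a complementary pair $(\pi,Q)$ for $g$. Let $S'\subseteq S$ be the support of $\pi$.

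Add a small $\epsilon>0$ to all entries of $g$ outside $S'$. On $S'$ the function $D$ does not decrease, since only deviation rewards are raised. Outside $S'$ it stays positive. By (D1), the new game shows that $S'$ is admissible. Hence $S'=S$.

Finally,
$$\Gamma_{k,a,b}(\pi;f)=\Gamma_{k,a,b}(\pi;g)-\sum_{\mathbf m\in S:\,m_k=a}\pi(\mathbf m)\,(g_k-f_k)(b,\mathbf m_{-k}).$$
The first term is nonpositive. The sum is nonnegative, and it is positive for outer constraints. ∎

### C. Proof of Theorem 2

Let the pattern be constant near $f$, and take a complementary pair $(\pi,Q)$.

*Step 1: transient actions are unused.* Suppose that the set $U$ of used transient actions of some player $k$ is nonempty. By transience, some $a\in U$ has a positive rate to an action outside $U$. Add a small $\epsilon>0$ to $f_k(\mathbf m)$ whenever $m_k\notin U$.

On unused profiles, $D$ stays positive. On a used profile, $m_k$ is recurrent or belongs to $U$. In the first case $D$ is unchanged. In the second it does not decrease, and it increases if $m_k=a$. By (D1), $a$ is unused in the new game. This contradicts the constancy of the pattern.

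Let $R_k$ be the set of recurrent actions of player $k$, and let $R=\prod_kR_k$. We now know that $D=0$ on $R$ and $D>0$ elsewhere. Let $c_k$ be the number of recurrent classes of player $k$, and put $d_k=|R_k|-c_k$.

If all $d_k=0$, every used action is absorbing, so $\pi$ is strict by (D2). The game is then of Type I if all actions are used, and of Type II otherwise. From now on, let some $d_k$ be positive.

*Step 2: two dimension counts.* There are finitely many possible class structures, so we may fix one and discard null sets for it.

For given stationary distributions, (D3) imposes $d_k\prod_{l\ne k}c_l$ independent linear equations on $f_k$. Indeed, different choices of the opponents' classes involve disjoint entries. The opponents' stationary distributions have $\sum_{l\ne k}d_l$ parameters. Outside a null set, therefore,
$$d_k\prod_{l\ne k}c_l\le\sum_{l\ne k}d_l\qquad\text{for every }k.\tag{4}$$

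Next, fix the restrictions of the generators to the sets $R_k$, and consider the linear map $f\mapsto D|_R$. The annihilator of its image is $\bigotimes_k\ker(Q_k|_{R_k})^\top$, which has dimension $\prod_kc_k$. Its rank is thus $\prod_k(c_k+d_k)-\prod_kc_k$. Up to a common scale, the restricted generators have at most $\sum_kd_k(d_k+1)-1$ parameters. Since $D|_R=0$, outside a null set we have
$$\prod_k(c_k+d_k)-\prod_kc_k<\sum_kd_k(d_k+1).\tag{5}$$

*Step 3: exactly two players randomize.* Order the players so that $d_1\ge d_2\ge\cdots$, and suppose that $K\ge3$ and $d_3\ge1$. By (4), $d_1^2\le\sum_{l>1}d_1d_l$. Also $d_2^2\le d_1d_2d_3$, and $d_l^2\le d_2d_l$ for $l\ge3$. The monomials on the right are distinct, so
$$\sum_kd_k(d_k+1)\le\prod_k(1+d_k)-1\le\prod_k(c_k+d_k)-\prod_kc_k.$$
This contradicts (5). Hence $d_l=0$ for all $l\ge3$. Now (4), for $k=1,2$, gives $d_1=d_2$ and $c_l=1$ for every $l$. Thus $R$ is a square.

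*Step 4: uniqueness.* Increase all off-diagonal rates within $R_1$ and within $R_2$ by $\epsilon$. The map $f\mapsto D|_R$ keeps the rank $|R|-1$, so its kernel varies continuously with $\epsilon$. There are therefore games $g_\epsilon\to f$ whose function $D$, formed with the new rates, vanishes on $R$. For small $\epsilon$ it is still positive outside $R$. By (D1), all constraints within $R_1$ and within $R_2$ bind at every equilibrium of $g_\epsilon$. Since the pattern is locally constant, the same holds for all games near $f$.

Outside a null set, the two systems defining $\Psi_R$ are nonsingular at and near $f$. View an equilibrium as a matrix on $R_1\times R_2$. Each row makes player 1 indifferent on $R_1$, so it is a multiple of the solution of the corresponding system. The same holds for the columns and player 2. The equilibrium therefore equals $\Psi_R$, and $f$ is of Type III.

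*Step 5: the volume bound.* Draw the entries of $f$ independently and uniformly from $[0,1]$, and let $\pi(\mathbf m)$ be proportional to $\sum_lf_l(\mathbf m)$. Up to a positive factor, $-\Gamma_{k,a,b}(\pi;f)$ equals
$$\sum_{\mathbf m_{-k}}[f_k(a,\mathbf m_{-k})-f_k(b,\mathbf m_{-k})]\sum_lf_l(a,\mathbf m_{-k}).$$
These $M^{K-1}$ terms are independent, lie in $[-K,K]$, and have mean $1/12$. By Hoeffding's inequality, the sum is nonpositive with probability at most $\exp(-M^{K-1}/(288K^2))$. A union bound over the constraints completes the proof. ∎

### D. Proof of Theorem 3

For almost every $\gamma$, the pattern is locally constant within the family, and there is no tie $u_{k,a}(I)=u_{k,b}(I')$ with $a\ne b$. Fix such a $\gamma$ and a complementary pair $(\pi,Q)$.

*Step 1: non-singleton recurrent classes of different players are disjoint.* Let $V$ and $V'$ be such classes, of players $k$ and $l$. Fix a recurrent class for each remaining player and average over its stationary distribution. When $k$ plays $a$ and $l$ plays $b$, their averaged rewards have the forms
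$$h(a)-\lambda(a)\mathbb I_{\{a=b\}}\quad\text{and}\quad h'(b)-\lambda'(b)\mathbb I_{\{a=b\}},\qquad\lambda,\lambda'>0.$$
By (D3), for $(a,b)\in V\times V'$,
$$E(a,b):=Q_k(a,b)\lambda(b)+Q_l(b,a)\lambda'(a)=(Q_kh)(a)+(Q_lh')(b).$$
The function $E$ is negative when $a=b$ and nonnegative otherwise. Suppose that $a\in V\cap V'$. For $a'\in V\setminus\{a\}$ and $b'\in V'\setminus\{a\}$, the additive form of $E$ gives
$$E(a,a)+E(a',b')=E(a,b')+E(a',a)\ge0.$$
If the classes share a second channel, take it as both $a'$ and $b'$, so that $E(a',b')<0$. Otherwise $b'\notin V$ and $a'\notin V'$, and $E(a',b')=0$ because recurrent classes are closed. In both cases the left side is negative, a contradiction.

*Step 2: all recurrent classes are singletons.* Suppose that player $k$ has a non-singleton class $V$, and choose a class for each opponent. By Step 1, each chosen class is a singleton or misses $V$. The set of opponents on each channel of $V$ is therefore deterministic. Then (D3) gives a tie, which was excluded.

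*Step 3: transient actions are unused.* Suppose that the set $U$ of used transient actions of player $k$ is nonempty. Take $a\in U$ with a positive rate out of $U$, and raise $\gamma_{k,m}$ slightly for all $m\notin U$.

On unused profiles, $D$ stays positive. On used profiles it is unchanged if $m_k$ is absorbing, does not decrease if $m_k\in U$, and increases if $m_k=a$. Thus $a$ becomes unused, which contradicts the constancy of the pattern.

Every used action is now absorbing. By (D2), $\pi$ is strict and plays all used actions. The game is of Type I or II. ∎

### E. Proof of Lemma 1

We use three countable families of rules.

The first consists of the fixed rules of all rational distributions. It covers every game with a strict equilibrium, because nearby distributions with the same support are also strict equilibria.

The second is indexed by a square $S$, a rational $\theta>0$, and a closed rational box $F$ of Type III games with square $S$ and $\Psi_S>\theta$ on $S$. Let $\Phi(g)=\Psi_S(g)$ if this is defined and at least $\theta$ on $S$. Otherwise let $\Phi(g)$ be uniform on $S$. These rules cover Type III.

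The third is indexed by a set $S$, a rational polytope $P$ of distributions with support exactly $S$, a rational vector $v$, and a rational $\theta>0$. For $\pi\in P$, let $G(\pi;g)$ be the maximum of zero and the values $\Gamma_{k,a,b}(\pi;g)$ of the inner constraints. It depends only on the entries of $g$ on $S$, and
$$|G(\pi;g)-G(\pi;f)|\le2\|g-f\|_S.$$
Let $\Phi(g)$ minimize $G(\pi;g)+\langle v,\pi\rangle$ over $P$. Let $F$ be the set of games $f$ for which some $\pi^*\in P\cap\mathfrak C(f)$ satisfies
$$G(\pi;f)+\langle v,\pi-\pi^*\rangle\ge\theta\|\pi-\pi^*\|_1\qquad\text{for all }\pi\in P.\tag{6}$$
Since $P$ is compact, $F$ is closed. For $f\in F$, (6) and the minimality of $\Phi(g)$ give
$$\theta\|\Phi(g)-\pi^*\|_1\le2\|g-f\|_S+G(\pi^*;g)\le4\|g-f\|_S.$$
Thus $\Phi(f)=\pi^*$, and we have a rule.

The third family covers every game $f$. To see this, take the equilibrium of Theorem 1 and its support $S$. Choose $P$ containing it, so small that the outer constraints hold throughout $P$. Then $Z=\{\pi\in P:G(\pi;f)=0\}$ is a nonempty polytope contained in $\mathfrak C(f)$. The error bound gives $G(\pi;f)\ge\eta\operatorname{dist}_1(\pi,Z)$ on $P$, for some $\eta>0$.

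Choose a rational $v$ with $\|v\|_\infty\le\eta/2$ such that $\langle v,\cdot\rangle$ has a unique minimizer $\pi^*$ on $Z$. Since $Z$ is a polytope, $\langle v,z-\pi^*\rangle\ge\theta\|z-\pi^*\|_1$ on $Z$ for some rational $\theta\in(0,\eta/2]$. If $z\in Z$ is nearest to $\pi$, the left side of (6) is at least $\frac\eta2\|\pi-z\|_1+\theta\|z-\pi^*\|_1$. This proves (6).

The games with a strict equilibrium form an open set, as do those of Type III. Remove both sets from every domain of the third family, which leaves the domains closed. List the fixed rules of the pure profiles first, and then all other rules in any order. Properties a)–c) follow. ∎

### F. Proof of Lemma 2

With the broadcast, an exchange in which all players take part is always decoded correctly. Under Assumption 2b), there is $\eta>0$ such that every receiver has, for every sender, a pair of profiles whose means differ by at least $\eta$.

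Suppose that all run averages are within $\eta/10$ of their means. The first two averages of the selected pair then differ by at least $0.8\eta$, and the third is within $0.2\eta$ of the correct one. The bit is therefore decoded correctly.

An exchange of order $i$ has $O(i)$ runs of length $i^3$. By Chebyshev's inequality, given the past and that all players take part, it fails with probability $O(i^{-2})$. Each order occurs at most twice. By the Borel–Cantelli lemma, only finitely many such exchanges fail.

All players take part in every review, since the review times are fixed in advance. The rewards of Step 1 are i.i.d. for each player and profile, so (3) gives $\|\tilde f_j-f\|_{\mathcal A}=o(j^{-1/3})$. The first rule whose domain contains $f$ therefore passes the test of Step 3 for all large $j$. The finitely many earlier rules eventually fail it, because their closed domains have positive distance from $f$. From then on the players agree on the rule, and so all of them take part in each exchange. ∎

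### G. Proof of Theorem 4

Let $(F,S,\Phi)$ be the rule given by Lemma 2, and put $\pi^*=\Phi(f)$. The trials before stabilization change all counts and reward sums by $O(1)$.

Let trial $T$ lie in period $r$, and let $J$ be the number of reviews begun by then. The reviews have taken $O(J^6)$ trials. By the choice of $r_j$,
$$J^6\le\omega(T),\qquad J^6\le r^6=O(\sqrt T).\tag{7}$$

*Fixed rule.* Outside reviews, the players follow the schedule of $\pi^*$. Hence $\|N_T-T\pi^*\|_1=O(J^6)$. With (7) and Lemma 1, this proves b) and e). It also proves a) and d) whenever the rule is fixed.

For c), the rule is fixed by Lemma 1. Since $f$ is of Type I and $\tilde f_j\to f$, there is $\eta>0$ such that all $\Gamma_{k,a,b}(\rho_j;f)\le-\eta$ for large $j$. Each $\Gamma_{k,a,b}$ is linear in the counts. Steps 1 and 2 of the reviews contribute $O(J^5)$. Each stretch between reviews is a segment of the schedule of an equilibrium, so it contributes at most $O(1)$. An unfinished Step 4 also contributes at most $O(1)$. Therefore
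$$T\,\Gamma_{k,a,b}(\hat\pi_T;f)\le-\eta\sum_{j<J}j^5+O(J^5),$$
which is negative for large $T$.

*Adaptive rule.* Since $q_r\ge\pi_r/2$ is bounded away from zero on $S$, each profile in $S$ is played a positive fraction of the time. By (3), $\|\hat f_r-f\|_S=O(\phi(t_r))$. Definition 3 then gives
$$\|\pi_r-\pi^*\|_1=O(\phi(t_r)).\tag{8}$$
The vector $q_r$ in (2) thus differs from $\pi_r$ by $O(r\phi(t_r))=o(1)$, and both vanish outside $S$. So (2) is used for all large $r$.

Put $\lambda=(T-t_{r-1})/(t_r-t_{r-1})$. Exchanges, reviews and the rounding of schedules change the counts by $O(r^6)$ in total. Telescoping (2) yields
$$N_T=(1-\lambda)t_{r-1}\pi_{r-1}+\lambda t_r\pi_r+O(\sqrt T).$$
The two coefficients sum to $T$, so
$$\|\hat\pi_T-\pi^*\|_1\le\max\{\|\pi_{r-1}-\pi^*\|_1,\|\pi_r-\pi^*\|_1\}+O(T^{-1/2}).\tag{9}$$
Since $t_r/t_{r-1}\to1$, part a) follows from (8) and (9).

For d), $\Phi=\Psi_S$ near $f$, and $N_t/t\to\pi^*$ by part a). Apply (3) and the increment estimate following it to each reward sequence, with independent Brownian motions $B_{k,\mathbf m}$. Writing $t=t_{r-1}$ and linearizing $\Psi_S$, we obtain, for each sign vector $s$,
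$$\langle s,\pi_r-\pi^*\rangle=\frac1t\sum_k\sum_{\mathbf m\in S}\frac{\sigma_k(\mathbf m)}{\pi^*(\mathbf m)}\,\frac{\partial\langle s,\Psi_S(f)\rangle}{\partial f_k(\mathbf m)}\,B_{k,\mathbf m}(\pi^*(\mathbf m)t)+o(\phi(t)).$$
As a function of $t$, the double sum is a Brownian motion with variance parameter at most $\kappa(f)^2$. Maximizing over the finitely many $s$ gives $\limsup_r\|\pi_r-\pi^*\|_1/\phi(t_r)\le\kappa(f)$. Since $T^{-1/2}=o(\phi(T))$, (9) proves d). ∎

### H. Proof of Theorem 5

*Part a).* Draw the entries of $f$ as independent standard normal variables. Fix a square $S$, a positive rational vector $q$ on $S$, a sign vector $s$, a rational vector $w=(w_k(\mathbf m))_{k,\,\mathbf m\in S}$, and an integer $L\ge2$.

Let $\mathcal H_t$ be generated by the controller's random seed, all reward sequences outside $S$, and the first $\lfloor q(\mathbf m)t\rfloor$ terms of each sequence with $\mathbf m\in S$. Simulate $t$ trials of the controller on these data. Let $e_t$ be the resulting frequencies, or a fixed distribution if some sequence runs out. Then $e_t$ is $\mathcal H_t$-measurable, and $e_t=\hat\pi_t$ whenever $N_t\le qt$ on $S$.

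Let $\mu_t$ be the conditional mean, given $\mathcal H_t$, of the entries of $f$ on $S$. The conditional variance of the entry $(k,\mathbf m)$ is
$$v_t=\big(1+\lfloor q(\mathbf m)t\rfloor/\sigma_k^2(\mathbf m)\big)^{-1}\sim\frac{\sigma_k^2(\mathbf m)}{q(\mathbf m)t}.$$
For $t'>t$, the increment $\mu_{t'}-\mu_t$ is independent of $\mathcal H_t$. Its coordinates are independent centered Gaussians with variances $v_t-v_{t'}$. Moreover, $\mu_t$ differs from the sample means by $O(1/t)$. By (3), almost surely,
$$\limsup_t\|\mu_t-f\|_S/\phi(t)\le C_q:=\max_{k,\,\mathbf m\in S}\sigma_k(\mathbf m)/\sqrt{q(\mathbf m)}.\tag{10}$$

Put $T_j=L^j$. Let $\zeta_j$ be the sign of $\langle s,\Psi_S(\mu_{T_j})-e_{T_j}\rangle$, taken as $+1$ if this quantity is zero or undefined. Since $\zeta_j$ is $\mathcal H_{T_j}$-measurable, the variables
$$Y_j=\zeta_j\langle w,\mu_{T_{j+1}}-\mu_{T_j}\rangle$$
are independent centered Gaussians. Their variances are $((1-1/L)V+o(1))/T_j$, where
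$$V=\sum_k\sum_{\mathbf m\in S}w_k(\mathbf m)^2\sigma_k^2(\mathbf m)/q(\mathbf m).$$
Independent standard normal variables $Z_j$ satisfy $\limsup Z_j/\sqrt{2\ln j}=1$, and $\ln\ln T_j\sim\ln j$. Hence, almost surely,
$$\limsup_jY_j/\phi(T_j)=\sqrt{(1-1/L)V}.\tag{11}$$

With probability one, (10) and (11) hold for all of the countably many choices of $(S,q,s,w,L)$. Fix such an outcome in which $f$ is of Type III, with square $S$ and equilibrium $\pi^*$. If $\delta_T\not\to0$, the claim is immediate. Otherwise take $q>\pi^*$ on $S$, so that $e_t=\hat\pi_t$ for large $t$.

Let $s$ attain the maximum in (1), and let $w^*$ be the gradient of $\langle s,\Psi_S\rangle$ at $f$. By the choice of $\zeta_j$, for large $j$,
$$\begin{aligned}\delta_{T_j}&\ge\zeta_j\langle s,\Psi_S(f)-e_{T_j}\rangle\ge\zeta_j\langle s,\Psi_S(f)-\Psi_S(\mu_{T_j})\rangle\\&=Y_j+\zeta_j\langle w,f-\mu_{T_{j+1}}\rangle+\zeta_j\langle w^*-w,f-\mu_{T_j}\rangle+o(\phi(T_j)).\end{aligned}$$
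It follows from (10) and (11) that
$$\limsup_T\frac{\delta_T}{\phi(T)}\ge\sqrt{(1-1/L)V}-C_q\Big(\frac{\|w\|_1}{\sqrt L}+\|w^*-w\|_1\Big).$$
As $L\to\infty$, $w\to w^*$ and $q\downarrow\pi^*$, the right side tends to $\kappa(f)$. The Gaussian prior has the same null sets as Lebesgue measure, so Fubini's theorem gives a).

*Part b).* Let $b$ be an unused action of player $k$. Then $T\delta_T$ is at least the number of times that $k$ has played $b$. It suffices to show that $b$ is played infinitely often.

Suppose instead that, with positive probability, $k$ never plays $b$ after some fixed trial $n$. Change only the means $f_k(b,\cdot)$, so that $b$ becomes strictly dominant. The event in question is determined by the seed, the unchanged sequences, and the first $n$ terms of the changed sequences. The laws of these data in the two games are mutually absolutely continuous. The event thus has positive probability in the new game as well. Every equilibrium of that game plays $b$ with probability one, so $\delta_T\not\to0$ on this event, a contradiction.

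*Part c).* In every profile, some player has a profitable deviation. There are finitely many profiles, so the sum of the players' regrets in one trial has a positive minimum. ∎
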